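# Optimal sorting bounds for the multidimensional vector product

Claude

*Autonomous unpublished manuscript*

Li, Pardalos, Ramakrishnan and Resende bound the quadratic assignment problem through assignment problems with inner product costs, which they bound in turn by sorting linear combinations of the coordinates. We determine, up to absolute constants, the worst-case loss when these combinations are chosen optimally for each instance. For $n$ vectors in dimension $m$, $2\le m\le n$, the best sorting bound can lie below the average cost by order $(nm)^{1/4}$ times the range of the objective, and by no more. If the range is replaced by the distance from the average to the minimum, the order is $\sqrt n$ for $m=2$ and $n$ for every $m\ge3$. For fixed $m$, a basis with the $O(n^{1/4})$ guarantee can be found in linear time. For the partition behind their bound LB1, we give quadratic assignment instances on which every sorting evaluation has an optimality gap $\Omega(\sqrt n)$ times that of exact evaluation.

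**Keywords:** Quadratic assignment problem, lower bound, minimal vector product, low-rank assignment.

**AMS subject classifications:** 90B80, 90C27, 52A40.

## 1. Introduction

We consider the multidimensional vector product problem (MVP). Given $n\times m$ matrices $X,Y$ with rows $x_i,y_j$, where $n\ge2$, one seeks a permutation $p$ minimizing

$$f(p)=\sum_{i=1}^n\langle x_i,y_{p(i)}\rangle .$$

This is a linear assignment problem with cost matrix $C=XY^{\mathrm T}$. For two single columns $u,v$, the optimum is the minimal vector product $\langle u,v\rangle_-$, obtained by sorting $u$ and $v$ in opposite orders.

The MVP arises in the work of Li, Pardalos, Ramakrishnan and Resende [10] on the quadratic assignment problem (QAP), which is to minimize $\sum_{i,k}a_{ik}b_{p(i)p(k)}$. Let $A$ and $B$ have order $n+1$, and partition them as $A=A_1+A_2$ and $B=B_1+B_2$. Let $l_{ij}$ be $a_{ii}b_{jj}$ plus the optimum of the MVP with vectors

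$$\big(a^{(1)}_{ik},a^{(2)}_{ki},a^{(1)}_{ki}\big),\quad k\ne i,\qquad\text{and}\qquad\big(b^{(1)}_{jk},b_{kj},b^{(2)}_{kj}\big),\quad k\ne j.\tag{1.1}$$

The optimal assignment value for $L=(l_{ij})$ is a lower bound for the QAP [10, theorem 4.1]. It extends the Gilmore–Lawler bound (GLB) [7,9].

To avoid solving these MVPs exactly, Li et al. sort each coordinate separately. They also observe that one may sort certain sums and differences of coordinates, and keep the better result [10, lemmas 4.2 and 4.3]. We ask how good this method becomes when *all* linear combinations are allowed.

A *scheme* is a finite list of pairs $\alpha_k,\beta_k\in\mathbb R^m$ with $\sum_k\alpha_k\beta_k^{\mathrm T}=I$. A basis together with its dual basis is an example. Since $\langle x,y\rangle=\sum_k\langle x,\alpha_k\rangle\langle y,\beta_k\rangle$, the *value*

$$\sum_k\langle X\alpha_k,Y\beta_k\rangle_-$$

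of a scheme is a lower bound for the MVP. Let $\mathrm{SB}$ be the supremum of the values of all schemes.

Translating all $x_i$, or all $y_j$, adds the same constant to $f$ and to the value of every scheme. We therefore measure bounds from the average $f_{\rm ave}=\frac1n\sum_{i,j}c_{ij}$ of $f$. There are two natural units,

$$W=f_{\max}-f_{\min},\qquad D=f_{\rm ave}-f_{\min}.$$

Let $\rho_W(n,m)$ and $\rho_D(n,m)$ be the least numbers such that every instance satisfies

$$f_{\rm ave}-\mathrm{SB}\le\rho_W(n,m)\,W,\qquad f_{\rm ave}-\mathrm{SB}\le\rho_D(n,m)\,D .$$

We prove, with absolute implied constants, that

$$\rho_W(n,m)=\Theta\big((nm)^{1/4}\big)\quad(2\le m\le n),\qquad
\rho_D(n,m)=\begin{cases}\Theta(\sqrt n),&m=2,\\ \Theta(n),&m\ge3.\end{cases}$$

The lower estimates allow any number of minimal vector products, and the upper estimates need only $m$ of them.

Section 2 reviews earlier bounds. Section 3 constructs the bad instances, and section 4 constructs schemes that match them. Section 5 returns to the QAP. Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the operator norm, and $\|\cdot\|_*$ the sum of the singular values.

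## 2. Previous sorting bounds

A scheme may be fixed in advance, derived from a spectral decomposition, or optimized numerically. We discuss the three choices in turn.

### 2.1. FIXED SCHEMES

The schemes of [10] are fixed. For $m\ge2$, no finite list of fixed schemes has a finite guarantee of either kind. Indeed, let $g=(1,-1,0,\dots,0)^{\mathrm T}/\sqrt2$, $X=g\xi^{\mathrm T}$ and $Y=g\eta^{\mathrm T}$, where $\xi\perp\eta$. Then $f\equiv0$. A scheme has value $-\sum_k|\langle\xi,\alpha_k\rangle\langle\eta,\beta_k\rangle|$, which is negative for almost every orthonormal pair $\xi,\eta$.

### 2.2. SPECTRAL SCHEMES

In the spirit of the eigenvalue bounds for the QAP [6], one can center the data and sort the singular vectors of $C$. This can lose order $\sqrt n$ relative to $W$ even for $m=2$.

To see this, let $n\ge4$ be even. Let $h$ be a unit vector whose first two entries vanish and whose other entries are $\pm(n-2)^{-1/2}$, half with each sign. Put

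$$C=gh^{\mathrm T}+hg^{\mathrm T}+n^{-1}(gg^{\mathrm T}+hh^{\mathrm T}).$$

Then $f_{\rm ave}=0$ and $W=O(n^{-1/2})$. The singular values are $1\pm1/n$, and the singular vectors $(g\pm h)/\sqrt2$ have entries symmetric about zero. Sorting them gives the value $-2$.

### 2.3. OTHER RELATED WORK

Nassar et al. [11] sort the rank-one terms of a given factorization to find matchings, with an a posteriori guarantee. In optimal transport, Cuesta-Albertos et al. [3] bound the quadratic Wasserstein distance by optimizing over orthonormal bases, and Nguyen [12] optimizes over tight frames. For two sets of $n$ points these bounds correspond to schemes with $\alpha_k=\beta_k$, so the examples of section 3 apply to them as well. Recent comparisons of sliced and ordinary Wasserstein distances [13,17] concern a different quantity, the Hölder exponent for measures in a ball. We know of no earlier determination of the worst-case loss of the best scheme.

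Two ideas below come from functional analysis. The square cone in theorem 3.1 is the standard example separating the minimal and maximal tensor products of cones; see [1]. Also, a tensor can be decomposed efficiently for two pairs of Euclidean norms at once, by simultaneous diagonalization, as in the work of Pisier and Shlyakhtenko [15]. ElMursi [5] gives an account of this argument, including a version due to Xu, and confirms Haagerup's conjecture that it fails for three pairs. The same contrast between two and three underlies our exponent $1/4$.

## 3. Sorting cannot be made tight

Appending zero columns to $X$ and $Y$ does not change $\mathrm{SB}$, because truncating the vectors of a scheme gives a scheme. Thus both ratios are nondecreasing in $m$.

In the first two examples, $X$ and $Y$ together have at most $n$ nonzero rows. Any partial matching of nonzero rows can then be completed at no cost, by matching the remaining nonzero rows with zero rows.

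THEOREM 3.1

If $m\ge3$ and $n\ge8$, then $\rho_D(n,m)\ge n/16$.

*Proof*

Let the nonzero rows of $X$ be $(1,\pm1,0)$ and $(1,0,\pm1)$. Let those of $Y$ be the four vectors $(1,\pm1,\pm1)$. All costs are nonnegative, so $f_{\min}=0$ and $D=f_{\rm ave}=16/n$.

Write $\alpha=(\alpha^0,\alpha')$ and $\beta=(\beta^0,\beta')$, with $\alpha',\beta'\in\mathbb R^2$, and put $a=\|\alpha'\|_\infty$, $b=\|\beta'\|_1$. The vector $X\alpha$ has entries $\alpha^0\pm a$, and $Y\beta$ has entries $\beta^0\pm b$. Matching a single pair shows that $\langle X\alpha,Y\beta\rangle_-$ is at most each of $(\alpha^0+a)(\beta^0-b)$ and $(\alpha^0-a)(\beta^0+b)$. Averaging,

$$\langle X\alpha,Y\beta\rangle_-\le\alpha^0\beta^0-ab\le\alpha^0\beta^0-\langle\alpha',\beta'\rangle .$$

Over any scheme, the right side sums to $1-2$. Hence $\mathrm{SB}\le-1$. □

THEOREM 3.2

If $n\ge16$, then $\rho_D(n,2)\ge\sqrt n/120$.

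*Proof*

Let $t=\lceil\sqrt n/2\rceil$, so that $4t+4\le n$. Take the following nonzero rows.

| | one copy of each | $t$ copies of each |
|---|---|---|
| $X$ | $(2,1),\ (1,2)$ | $(1/t,0),\ (0,1/t)$ |
| $Y$ | $(-3,6),\ (18,-1)$ | $(3,0),\ (0,1)$ |

The only negative costs are $-3/t$, in the column of $(-3,6)$, and $-1/t$, in that of $(18,-1)$. Therefore

$$f_{\min}=-4/t,\qquad f_{\rm ave}=16(t+5)/n,\qquad D\le40/\sqrt n .$$

We claim that, for all $\alpha=(\alpha^1,\alpha^2)$ and $\beta=(\beta^1,\beta^2)$,

$$\langle X\alpha,Y\beta\rangle_-\le\tfrac13\,\alpha^1(2\beta^2-\beta^1).\tag{3.1}$$

The left side is never positive, so suppose that the right side is negative. By positive scalings and a simultaneous change of sign, we may take $\alpha=(1,a)$ and $\beta=(1+2b,b)$. The right side is then $-1/3$.

- If $a\ge-1$, matching $(2,1)$ with $(-3,6)$ gives $-3(2+a)\le-3$.
- If $b\le-1/3$, matching the $t$ copies of $(1/t,0)$ with those of $(0,1)$ gives $b$.
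- Otherwise, matching $(1,2)$ with $(3,0)$ gives $3(1+2a)(1+2b)\le-1$.

This proves (3.1). Summing it over a scheme gives $\mathrm{SB}\le-1/3$. □

For $\rho_W$ we use three groups of rows. In the plane they have sizes of order $1$, $\sqrt n$ and $n$. The rows of $X$ in these groups lie along $(1,0),(0,1),(1,1)$, and the rows of $Y$ lie along the perpendicular directions. Costs within a group vanish, but a nonzero term of a scheme cannot vanish on all three groups. The next lemma supplies the dependence on $m$.

LEMMA 3.1

There is an absolute constant $\kappa>0$ with the following property. For each $d\ge1$ there are a $2d\times d$ matrix $Q$ with orthonormal columns and a $d\times d$ matrix $M$ such that

(i) $\|z\|_1\ge\kappa\sqrt{2d}\,|z|$ for all $z$ in the column space of $Q$;

(ii) all entries of $QMQ^{\mathrm T}$ lie in $[-1,1]$, and $\|M\|_*\ge d^{3/2}/6$.

*Proof*

The existence of $Q$ satisfying (i) is Kashin's theorem [8]. Put $k=d^2$, and let $\mathcal K\subset\mathbb R^k$ be the set of matrices $M$ satisfying the entry condition in (ii). Vaaler's theorem [16] states that every $k$-dimensional central section of a cube $[-1,1]^N$ has volume at least $2^k$. Since $M\mapsto QMQ^{\mathrm T}$ is a Euclidean isometry, $\operatorname{vol}\mathcal K\ge2^k$.

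Let $\Gamma$ be a $d\times d$ matrix of independent standard Gaussians, and let $\mathcal E$ be the unit ball of $\mathbb R^k$. Urysohn's inequality [14] is the first step in

$$\mathbb E\max_{M\in\mathcal K}\langle\Gamma,M\rangle\ \ge\ \mathbb E|\Gamma|\Big(\frac{\operatorname{vol}\mathcal K}{\operatorname{vol}\mathcal E}\Big)^{1/k}\ \ge\ \sqrt{\frac{2k}{\pi}}\cdot2\sqrt{\frac{k}{2\pi e}}\ \ge\ \frac{d^2}3 .$$

Now use $\langle\Gamma,M\rangle\le\|\Gamma\|\,\|M\|_*$ and the standard estimate $\mathbb E\|\Gamma\|\le2\sqrt d$ [4]. □

THEOREM 3.3

There is an absolute constant $c>0$ such that $\rho_W(n,m)\ge c\,(nm)^{1/4}$ whenever $2\le m\le n$.

*Proof*

The instance $X=Y=g$ gives $\rho_W\ge1/2$, so we may assume $n\ge12$. Put

$$d=\min\{\lfloor m/2\rfloor,\lfloor n/12\rfloor\},\qquad t=\big\lfloor\sqrt{n/(12d)}\big\rfloor,\qquad (t_1,t_2,t_3)=(1,t,t^2).$$

Take $Q,M$ from lemma 3.1 and define the $2d\times2d$ matrices

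$$\begin{aligned}X_1&=(QM,\ 0),&X_2&=(0,\ QM),&X_3&=(QM,\ QM),\\ Y_1&=(0,\ Q),&Y_2&=(Q,\ 0),&Y_3&=(Q,\ -Q).\end{aligned}$$

Group $\ell$ of $X$ consists of $t_\ell$ copies of the rows of each of $\pm X_\ell/\sqrt{t_\ell}$. Define $Y$ in the same way. This uses $4d(1+t+t^2)\le n$ rows, and the remaining rows are zero. Clearly $f_{\rm ave}=0$.

Costs within a group vanish. Between groups $\ell\ne\ell'$, a permutation uses at most $4d\min(t_\ell,t_{\ell'})$ entries, each of absolute value at most $(t_\ell t_{\ell'})^{-1/2}$. Each of the six ordered pairs of groups thus contributes at most $4d/\sqrt t$ in absolute value. Hence

$$W\le48d/\sqrt t.\tag{3.2}$$

For $\alpha=(\alpha',\alpha'')$ and $\beta=(\beta',\beta'')$ in $\mathbb R^d\times\mathbb R^d$, put $z'=QM\alpha'$, $z''=QM\alpha''$, $w'=Q\beta'$ and $w''=Q\beta''$. In group $\ell$, the entries of $X\alpha$ and $Y\beta$ are $t_\ell$ copies of $\pm z/\sqrt{t_\ell}$ and $\pm w/\sqrt{t_\ell}$, where $(z,w)$ is respectively

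$$(z',w''),\qquad(z'',w'),\qquad(z'+z'',\,w'-w'').$$

Sort oppositely within each group. By Chebyshev's sum inequality and lemma 3.1(i), a group contributes at most $-2\|z\|_1\|w\|_1/(2d)\le-2\kappa^2|z||w|$. Moreover,

$$|z'||w''|+|z''||w'|+|z'+z''||w'-w''|\ \ge\ |z'||w'| .$$

This is immediate if $|z''|\ge|z'|$ or $|w''|\ge|w'|$. Otherwise it follows because the third term is at least $(|z'|-|z''|)(|w'|-|w''|)$. Thus $\langle X\alpha,Y\beta\rangle_-\le-2\kappa^2|z'||w'|$.

For any scheme, $\sum_kz'_k{w'_k}^{\mathrm T}=QMQ^{\mathrm T}$, so $\sum_k|z'_k||w'_k|\ge\|M\|_*$. Consequently $\mathrm{SB}\le-\kappa^2d^{3/2}/3$, and (3.2) gives $\rho_W\ge\kappa^2\sqrt{dt}/144$. Finally, $d\ge m/24$ and $dt\ge\sqrt{nd/48}$. □

## 4. The new schemes

In the proofs of this section we translate the vectors so that $\sum x_i=\sum y_j=0$. Then $f_{\rm ave}=0$, and $C$ has zero row and column sums. A term of a scheme in which $X\alpha_k$ or $Y\beta_k$ is constant requires no sorting, and we do not count it as a product.

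LEMMA 4.1

If $C=\sum_{k=1}^ru_kv_k^{\mathrm T}$ with $r=\operatorname{rank}C$, then some scheme with at most $r$ products has value $\sum_k\langle u_k,v_k\rangle_-$.

*Proof*

The $u_k$ and $v_k$ lie in the column and row spaces of $C$, so we can write $u_k=X\alpha_k$ and $v_k=Y\beta_k$. The matrix $Z=I-\sum\alpha_k\beta_k^{\mathrm T}$ satisfies $XZY^{\mathrm T}=0$. Let $P$ be the orthogonal projection onto $\ker X$. Then $XPZ=0$ and $(I-P)ZY^{\mathrm T}=0$. Splitting $PZ$ into columns and $(I-P)Z$ into rows completes the scheme by terms with $X\alpha=0$ or $Y\beta=0$. □

LEMMA 4.2

(i) We have $c_{ij}\ge-2D$ for all $i,j$, and $\sum_{i,j}|c_{ij}|\le4nD$.

(ii) There are $a_i,b_j\ge0$ with $|c_{ij}|\le a_i+b_j$ and $\sum a_i=\sum b_j=W$.

*Proof*

By assignment duality there are $a'_i,b'_j$ with $-c_{ij}\le a'_i+b'_j$ and $\sum a'_i+\sum b'_j=D$. Put $a_i=a'_i+\frac1n\sum_jb'_j$ and $b_j=b'_j+\frac1n\sum_ia'_i$. Averaging the dual constraints over a row or a column shows that $a_i,b_j\ge0$. Also $\sum a_i=\sum b_j=D$ and $-c_{ij}\le a_i+b_j$.

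This gives (i), since the negative entries of $C$ account for half of $\sum|c_{ij}|$. For (ii), add the vectors obtained in this way for $C$ and for $-C$. □

COROLLARY 4.1

For all $m$, we have $\rho_D(n,m)\le4n$.

*Proof*

Apply lemma 4.1 to the singular value decomposition. By the Cauchy–Schwarz inequality, its value is at least $-\|C\|_*\ge-\sum|c_{ij}|\ge-4nD$. □

This matches theorem 3.1. To match the other two theorems, we need better bases.

### 4.1. A BASIS COMPUTED FROM $X$ ALONE

We diagonalize two norms simultaneously. They measure the largest $n^{1/4}$ and the largest $n^{3/4}$ entries of $X\alpha$. Running times count arithmetic operations, with an eigenvalue problem of fixed order counted as one step.

THEOREM 4.1

For every $X$ there is a basis $\alpha_1,\dots,\alpha_m$, with dual basis $\beta_1,\dots,\beta_m$, whose value for every $Y$ is at least

$$f_{\rm ave}-20m^2\lceil n^{1/4}\rceil W .$$

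For fixed $m$, it can be computed in $O(n)$ time.

*Proof*

We may assume that $X$ has rank $m$. Otherwise we work in the span of the $x_i$, project the $y_j$ onto it, and append an orthonormal basis of its complement.

Let $K_t(u)$ be the sum of the $t$ largest numbers $|u_i|$, or of all of them if $t>n$. Then $K_t(X\alpha)=\max_{z\in Z_t}\langle z,\alpha\rangle$, where $Z_t$ is the set of signed sums of $\min(t,n)$ rows of $X$. A maximizer is found by selection in $O(nm)$ time.

With $O(m^2\log m)$ such maximizations, the algorithm of Awerbuch and Kleinberg [2] finds $z_1,\dots,z_m\in Z_t$ such that every element of $Z_t$ is a combination of them with coefficients in $[-2,2]$. The Euclidean norm $|\alpha|_t=(m^{-1}\sum_l\langle z_l,\alpha\rangle^2)^{1/2}$ therefore satisfies

$$|\alpha|_t\le K_t(X\alpha)\le2m|\alpha|_t .$$

Put $s=\lceil n^{1/4}\rceil$, and choose a basis $(\alpha_k)$ that is orthogonal for both $|\cdot|_s$ and $|\cdot|_{s^3}$.

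Fix $k$, put $u=X\alpha_k$ and $v=Y\beta_k$, and let $t\in\{s,s^3\}$. The number $v_j$ is the coefficient of $\alpha_k$ in $y_j$. Orthogonality and lemma 4.2(ii) give

$$|v_j|K_t(u)\le2m|y_j|_t\le2mK_t(Xy_j)\le2m(W+tb_j).$$

Summing over the $t$ largest $|v_j|$ yields $K_t(u)K_t(v)\le4mtW$. Hence the decreasing rearrangements $u^*,v^*$ of the absolute values satisfy

$$u_i^*v_i^*\le4mW\,\frac{t}{\min(i,t)^2}\le4mW\Big(\frac t{i^2}+\frac1t\Big).$$

Use $t=s$ for $i\le s^2$ and $t=s^3$ for $i>s^2$. The last factor sums to at most $3s$ over the first range and $2s$ over the second. Thus $\langle u,v\rangle_-\ge-\sum u_i^*v_i^*\ge-20msW$. Summing over $k$ completes the proof. □

### 4.2. OPTIMAL DEPENDENCE ON THE DIMENSION

To obtain the right power of $m$, we derive the two norms from the dual variables of lemma 4.2. We then rotate the common orthogonal basis at random, within groups on which the two norms are nearly proportional.

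THEOREM 4.2

If $m\le n$, every instance has a scheme with at most $m$ products and value at least $f_{\rm ave}-32(nm)^{1/4}W$.

*Proof*

Assume $C\ne0$, scale so that $W=1$, and let $r=\operatorname{rank}C$.

*Step 1: a family of factorizations.* By lemma 4.2(ii), $c_{ij}=(a_i+b_j)g_{ij}$ with $|g_{ij}|\le1$. Put $G=(g_{ij})$, $\Delta_a=\operatorname{diag}(\sqrt{a_i})$ and $\Delta_b=\operatorname{diag}(\sqrt{b_j})$. Define the $n\times2n$ matrices

$$S=(\Delta_a,\,0),\quad T=(0,\,G\Delta_b),\quad \bar S=(0,\,\Delta_b),\quad \bar T=(G^{\mathrm T}\Delta_a,\,0).$$

The rows of $T$ and $\bar T$ have norm at most one. For every $\theta>0$,

$$C=U_\theta V_\theta^{\mathrm T},\qquad\text{where}\quad U_\theta=\theta S+\theta^{-1}T,\quad V_\theta=\theta\bar S+\theta^{-1}\bar T .$$

On the column space $E$ of $C$, define the Euclidean norm

$$|u|_\theta=|U_\theta^+u|=\min\{|h|:U_\theta h=u\},$$

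where $U_\theta^+$ is the pseudoinverse. Suppose that $C=UV^{\mathrm T}$, where the columns of $U$ form a $|\cdot|_\theta$-orthonormal basis of $E$. Then $H=U_\theta^+U$ has orthonormal columns, and

$$U=U_\theta H,\qquad V=V_\theta H.\tag{4.1}$$

For the second identity, multiply $HV^{\mathrm T}=U_\theta^+U_\theta V_\theta^{\mathrm T}$ on the left by $H^{\mathrm T}$. The orthogonal projection $U_\theta^+U_\theta$ fixes the columns of $H$, so $V^{\mathrm T}=H^{\mathrm T}V_\theta^{\mathrm T}$.

*Step 2: the basis.* Put

$$R=(nm)^{1/4},\qquad\theta_1^2=R,\qquad\theta_2^2=n/R,\qquad q=\theta_2/\theta_1=(n/m)^{1/4}\ge1 .$$

Choose $C=UV^{\mathrm T}$ so that the $r$ columns of $U$ are orthonormal for $|\cdot|_{\theta_1}$ and orthogonal for $|\cdot|_{\theta_2}$. Let $\lambda_k$ be their lengths in the second norm. Since $U_{\theta_2}=U_{\theta_1}\operatorname{diag}(qI,q^{-1}I)$, we have $1/q\le\lambda_k\le q$. With $\Lambda=\operatorname{diag}(\lambda_k)$, (4.1) gives matrices $H_1,H_2$ with orthonormal columns such that

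$$U=U_{\theta_1}H_1=U_{\theta_2}H_2\Lambda,\qquad V=V_{\theta_1}H_1=V_{\theta_2}H_2\Lambda^{-1}.$$

Group the indices $k$ according to the interval $[2^h/q,2^{h+1}/q)$, $h=0,1,\dots$, that contains $\lambda_k$. The number $\nu$ of groups satisfies

$$\nu^2\le(1+2\log_2q)^2\le8q .$$

Let $\mu_k$ be the geometric midpoint of the interval containing $\lambda_k$, and put $M=\operatorname{diag}(\mu_k)$. The matrices

$$K_1=\bar K_1=H_1/\sqrt2,\qquad K_2=H_2\Lambda M^{-1}/\sqrt2,\qquad\bar K_2=H_2\Lambda^{-1}M/\sqrt2$$

have operator norm at most one.

Let $O$ be block diagonal, with a uniformly random orthogonal block for each group. Let $u_k,v_k$ be the columns of $UO,VO$. Then $C=\sum u_kv_k^{\mathrm T}$. Since $O$ commutes with $M$,

$$u_kv_k^{\mathrm T}=2\,(U_{\theta_\ell}K_\ell Oe_k)(V_{\theta_\ell}\bar K_\ell Oe_k)^{\mathrm T}\qquad\text{for both }\ell=1,2.\tag{4.2}$$

Let $s^{(\ell)},t^{(\ell)},\bar s^{(\ell)},\bar t^{(\ell)}$ be the entrywise absolute values of $SK_\ell O$, $TK_\ell O$, $\bar S\bar K_\ell O$ and $\bar T\bar K_\ell O$. A matrix of norm at most one with $r$ columns has rows and columns of length at most one, and its squared entries sum to at most $r$. By the Cauchy–Schwarz inequality, each of the four arrays $s$ and each of the four arrays $t$ therefore satisfies

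$$\sum_{i,k}s_{ik}^2\le1,\qquad\sum_is_{ik}\le1,\qquad\sum_i\Big(\sum_ks_{ik}^2\Big)^{1/2}\le\sqrt m,\qquad\sum_kt_{ik}^2\le1.\tag{4.3}$$

*Step 3: the main terms.* Let $p_1,\dots,p_r$ be arbitrary permutations, which may depend on $O$. Evaluate unbarred arrays at $(i,k)$ and barred arrays at $(p_k(i),k)$. Taking the better of the two expressions (4.2) gives

$$\begin{aligned}\tfrac12|u_k(i)\,v_k(p_k(i))|\le{}&\theta_1^2s^{(1)}\bar s^{(1)}+\theta_2^{-2}t^{(2)}\bar t^{(2)}+\min\big\{\theta_1^{-2}t^{(1)}\bar t^{(1)},\ \theta_2^2s^{(2)}\bar s^{(2)}\big\}\\&+\sum_{\ell=1}^2\big(s^{(\ell)}\bar t^{(\ell)}+t^{(\ell)}\bar s^{(\ell)}\big).\end{aligned}\tag{4.4}$$

Sum over $i$ and $k$. By (4.3), the first term contributes at most $\theta_1^2=R$, and the second at most $n\theta_2^{-2}=R$.

The minimum is at most the geometric mean of its arguments, hence at most

$$\tfrac q2\big(t^{(1)}s^{(2)}+\bar t^{(1)}\bar s^{(2)}\big).$$

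Here each product has both factors in the same position, so its sum does not depend on the permutations. Applying the Cauchy–Schwarz inequality in each row, and then (4.3), bounds this contribution by $q\sqrt m=R$.

*Step 4: the mixed terms.* Consider a mixed term $s\bar t$ and a group $J$ of size $d$. Hölder's inequality and (4.3) give

$$\sum_{i}\sum_{k\in J}s\bar t\le\Big(\sum s\Big)^{2/3}\Big(\sum s^2\Big)^{1/6}\Big(\sum\bar t^{\,6}\Big)^{1/6}\le d^{2/3}\Big(\sum_j\sum_{k\in J}\bar t_{jk}^{\,6}\Big)^{1/6}.$$

The last expression does not depend on the permutations. A coordinate of a uniformly random unit vector in $\mathbb R^d$ has sixth moment $15/(d(d+2)(d+4))\le15/d^3$. The rows being rotated have length at most one. By Jensen's inequality, the last expression has expectation at most $(15n)^{1/6}d^{1/3}$.

Summing over the groups gives at most

$$(15n)^{1/6}\nu^{2/3}m^{1/3}\le2\cdot15^{1/6}\,n^{1/6}q^{1/3}m^{1/3}=2\cdot15^{1/6}R .$$

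The same holds for the other three mixed terms. Since $8\cdot15^{1/6}<13$, there is an $O$ for which they contribute at most $13R$ in total, for all permutations.

For this $O$, (4.4) gives $\sum_k\langle u_k,v_k\rangle_-\ge-2(3R+13R)$. Lemma 4.1 completes the proof. □

### 4.3. THE PLANE

Theorem 3.1 uses a pointed cone with more extreme rays than its dimension. No such cone exists in the plane, and the following lemma is a quantitative form of this fact.

LEMMA 4.3

Let $\mathcal A,\mathcal B\subset\mathbb R^2$ be compact convex sets containing $0$, with $\langle x,y\rangle\le1$ for all $x\in\mathcal A$, $y\in\mathcal B$. Then there is a scheme with two terms such that

$$\langle x,\alpha_k\rangle\langle y,\beta_k\rangle\le24(|x|+|y|)\qquad(x\in\mathcal A,\ y\in\mathcal B,\ k=1,2).$$

*Proof*

If either set lies in the disc of radius $9$ about the origin, the standard basis works. Assume that both contain a point of norm $9$. Call a point *long* if its norm is at least $3$, and *short* otherwise. Let $\Sigma_{\mathcal A},\Sigma_{\mathcal B}$ be the compact sets of unit directions of long points.

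*Case 1: all angles within $\Sigma_{\mathcal A}$ are less than $2\pi/3$.* The same condition for $\Sigma_{\mathcal B}$ is handled symmetrically.

Choose $v_1,v_2\in\Sigma_{\mathcal A}$ at maximal angle $\varphi$. Every other direction in $\Sigma_{\mathcal A}$ lies on the short arc between them. Otherwise the three directions would cut the circle into three arcs of length at most $\varphi$. Thus the long points of $\mathcal A$ lie in the cone spanned by $v_1,v_2$.

Fix $x^*\in\mathcal A$ of norm $9$. A short $x\in\mathcal A$ equals $2z-x^*$, where $z=(x+x^*)/2\in\mathcal A$ and $3\le|z|\le6$.

If $v_1=v_2$, it follows that $\mathcal A$ lies on a line. An orthonormal basis containing $v_1$ gives the terms $0$ and $\langle x,y\rangle\le\min(1,|x||y|)\le|x|+|y|$.

Otherwise take $\beta_k=v_k$, and let $(\alpha_k)$ be the dual basis. Since $\varphi<2\pi/3$, every $x$ in the cone satisfies $0\le\langle x,\alpha_k\rangle\le2|x|$. Since $3v_k\in\mathcal A$, we have $\langle y,\beta_k\rangle\le1/3$. This settles long $x$. For short $x$, the identity $x=2z-x^*$ gives $|\langle x,\alpha_k\rangle|\le24$, so each term is at most $24|y|$.

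*Case 2: there are pairs $v,v'\in\Sigma_{\mathcal A}$ and $w,w'\in\Sigma_{\mathcal B}$, each at angle at least $2\pi/3$.*

Put $\delta=\arcsin(1/9)<1/8$. Every angle between $\Sigma_{\mathcal A}$ and $\Sigma_{\mathcal B}$ is at least $\pi/2-\delta$. The two pairs must alternate around the circle, since $4\pi/3+\pi-2\delta>2\pi$.

Choose orthonormal coordinates with $v=e_1$. Then $v'$ is within angle $2\delta$ of $-e_1$, and $w,w'$ are within $3\delta$ of $e_2,-e_2$ in some order. Consequently $\Sigma_{\mathcal A}$ lies within $4\delta<\pi/4$ of $\pm e_1$, and $\Sigma_{\mathcal B}$ lies within $4\delta$ of $\pm e_2$.

Write $x=(x^1,x^2)$ and $y=(y^1,y^2)$. Give each long point a slope $\sigma\in[-1,1]$ and a weight $\omega\in(0,1]$ by

$$\sigma(x)=x^2/x^1,\quad\omega(x)=1/|x^1|,\qquad\sigma(y)=-y^1/y^2,\quad\omega(y)=1/|y^2| .$$

The long points fall into four nonempty classes, which we order cyclically as

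$$\{x:x^1>0\},\quad\{y:y^2>0\},\quad\{x:x^1<0\},\quad\{y:y^2<0\}.$$

Write $z\to z'$ if $z'$ is in the class following that of $z$. Since $\langle x,y\rangle=x^1y^2(\sigma(x)-\sigma(y))\le1$,

$$\sigma(z)\le\sigma(z')+\omega(z)\omega(z')\qquad\text{whenever }z\to z'.\tag{4.5}$$

We claim that some $\theta\in[-1,1]$ satisfies

$$\sigma(z)-\omega(z)-\omega(z')\le\theta\le\sigma(z')+\omega(z)+\omega(z')\qquad\text{whenever }z\to z'.\tag{4.6}$$

All left sides are at most $1$, and all right sides are at least $-1$. So it suffices to show that $\sigma(z_1)-\sigma(z_4)\le\sum_{l=1}^4\omega(z_l)$ whenever $z_1\to z_2$ and $z_3\to z_4$. According to the class of $z_4$, one of the chains

$$z_1\to z_4,\qquad z_1\to z_2\to z_4,\qquad z_1\to z_2\to z_3\to z_4,\qquad z_1\to z_2\to z\to z_3\to z_4$$

exists, where $z$ is any point of the intervening class. Summing (4.5) along this chain and using $\omega\le1$ proves the claim.

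Now use the scheme

$$\langle x,y\rangle=x^1(y^1+\theta y^2)+(x^2-\theta x^1)y^2 .$$

For long $x$ and $y$, its terms are $x^1y^2(\theta-\sigma(y))$ and $x^1y^2(\sigma(x)-\theta)$. We have $x\to y$ if $x^1y^2>0$, and $y\to x$ otherwise. In both cases, (4.6) bounds each term by $|x^1y^2|(\omega(x)+\omega(y))\le|x|+|y|$. If $x$ or $y$ is short, each term is at most $\sqrt2|x||y|\le3\sqrt2(|x|+|y|)$. □

THEOREM 4.3

If $m=2$, every instance has a scheme with at most two products and value at least $f_{\rm ave}-480\sqrt n\,D$.

*Proof*

If $\operatorname{rank}C\le1$, lemma 4.1 gives an exact scheme. Otherwise scale so that $D=1/2$. By lemma 4.2(i), $c_{ij}\ge-1$ and $\sum|c_{ij}|\le2n$.

An invertible substitution $x\mapsto Px$, $y\mapsto P^{-\mathrm T}y$ preserves $C$ and the set of scheme values. John's theorem (see [14]) states that every planar norm is within a factor $\sqrt2$ of a Euclidean norm. We may therefore assume that

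$$\sqrt n\,|y|\le\|Xy\|_1\le\sqrt{2n}\,|y|\qquad(y\in\mathbb R^2).$$

Then $\sum|y_j|\le2\sqrt n$, and $\sum|x_i|\le\|Xe_1\|_1+\|Xe_2\|_1\le3\sqrt n$.

Apply lemma 4.3 to the convex hulls of the $-x_i$ and of the $y_j$. Each of the two minimal vector products is at least $-24\cdot5\sqrt n=-240\sqrt n\,D$. □

## 5. Consequences for the QAP

The first family in (1.1) depends only on $i$. Theorem 4.1 therefore gives one basis for each row of $L$.

COROLLARY 5.1

For any partition of $A$ and $B$, one can compute in $O(n^3\log n)$ time numbers $\tilde l_{ij}$ with

$$l_{ij}-180\lceil n^{1/4}\rceil W_{ij}\le\tilde l_{ij}\le l_{ij},$$

where $W_{ij}$ is the range of the MVP (1.1). No choice of schemes improves the order $n^{1/4}$ for all instances and partitions.

*Proof*

Apply theorem 4.1 with $m=3$, using three products for each pair $(i,j)$. For a fixed pair, the six coordinates in (1.1) can be prescribed independently. Thus every three-dimensional MVP occurs, and theorem 3.3 applies. □

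The loss can also affect the whole QAP bound. For matrices with zero diagonal, the bound LB1 of [10], with its recommended parameter $1/2$, uses the partition $A_1=A_2=A/2$, $B_1=B_2=B/2$.

THEOREM 5.1

For $n\ge16$ there are nonnegative, nonsymmetric circulant matrices $A,B$ of order $n+1$, with zero diagonals, for which this partition has the following properties.

(i) If the $l_{ij}$ are computed exactly, the resulting bound is within $40(n+1)/\sqrt n$ of the QAP optimum.

(ii) If each $l_{ij}$ is estimated by an arbitrary scheme, chosen separately for each $(i,j)$, the resulting bound is at least $(n+1)(1/3-8/\sqrt n)$ below the optimum. So is GLB.

*Proof*

Let $t=\lceil\sqrt n/2\rceil$. With indices modulo $n+1$, put

$$\begin{aligned}a_{i,i+1}&=1,&a_{i,i-1}&=2,&a_{i,i+h}&=1/t&&(2\le h\le t+1),\\ b_{j,j+1}&=24,&b_{j,j-1}&=-4,&b_{j,j+h}&=4&&(2\le h\le t+1),\end{aligned}$$

and let all other entries be zero. For every $(i,j)$, the vectors

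$$x_k=(a_{ki},a_{ik}),\quad k\ne i,\qquad y_k=(\tfrac34b_{kj},\tfrac14b_{jk}),\quad k\ne j,$$

form exactly the instance of theorem 3.2. The vectors (1.1) are their images under the linear maps

$$Px=\tfrac12(x^2,x^1,x^1),\qquad P'y=(2y^2,\tfrac43y^1,\tfrac23y^1).$$

Since $P^{\mathrm T}P'=I$, the costs agree, and every scheme for (1.1) induces a planar scheme of the same value.

The exact bound is therefore $(n+1)f_{\min}\ge-8(n+1)/\sqrt n$. The average QAP cost is

$$\frac{(\sum a_{ik})(\sum b_{jk})}{n(n+1)}=(n+1)f_{\rm ave}.$$

The optimum lies between these two numbers, so (i) follows from $D\le40/\sqrt n$. Every sorted version of the bound is at most $-(n+1)/3$ by (3.1), and direct sorting gives $\mathrm{GLB}=-8(n+1)$. This proves (ii).

Finally, add $4$ to the off-diagonal entries of $B$. This makes $B$ nonnegative, and shifts the objective and all the bounds by the same constant. □

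On these instances the partition reduces the gap of GLB from order $n$ to $O(\sqrt n)$, but every evaluation by sorting leaves a gap of order at least $n$.

## 6. Concluding remarks

Adapting the linear combinations to the instance gives sorting a worst-case guarantee that fixed schemes lack. In fixed dimension the best guarantee relative to the range has order $n^{1/4}$, whereas the singular value decomposition can lose order $\sqrt n$. In both measures, using more than $m$ products improves the worst case by at most a constant factor.

These are worst-case results, and we have neither optimized the constants nor tested the schemes computationally. The construction in theorem 4.2 uses dual solutions of the assignment problem itself, so it describes the strength of sorting without giving a faster algorithm. It remains open whether the factor $(nm)^{1/4}$ can be attained in time nearly linear in $n$ and polynomial in $m$, or by a basis that depends on $X$ alone.

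## References

[1] G. Aubrun, L. Lami, C. Palazuelos and M. Plávala, Entangleability of cones, Geom. Funct. Anal. 31(2021)181–205.

[2] B. Awerbuch and R. Kleinberg, Online linear optimization and adaptive routing, J. Comput. Syst. Sci. 74(2008)97–114.

[3] J.A. Cuesta-Albertos, C. Matrán-Bea and A. Tuero-Díaz, On lower bounds for the $L^2$-Wasserstein metric in a Hilbert space, J. Theor. Probab. 9(1996)263–283.

[4] K.R. Davidson and S.J. Szarek, Local operator theory, random matrices and Banach spaces, in: *Handbook of the Geometry of Banach Spaces*, Vol. 1 (North-Holland, 2001) pp. 317–366.

[5] M. ElMursi, Decomposition of bilinear forms as sums of bounded forms, arXiv:1411.0504 (2014).

[6] G. Finke, R. Burkard and F. Rendl, Quadratic assignment problems, Ann. Discr. Math. 31(1987)61–82.

[7] P. Gilmore, Optimal and suboptimal algorithms for the quadratic assignment problem, J. SIAM 10(1962)305–313.

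[8] B.S. Kashin, Diameters of some finite-dimensional sets and classes of smooth functions, Izv. Akad. Nauk SSSR Ser. Mat. 41(1977)334–351.

[9] E. Lawler, The quadratic assignment problem, Manag. Sci. 9(1963)586–599.

[10] Y. Li, P.M. Pardalos, K.G. Ramakrishnan and M.G.C. Resende, Lower bounds for the quadratic assignment problem, Ann. Oper. Res. 50(1994)387–410.

[11] H. Nassar, N. Veldt, S. Mohammadi, A. Grama and D.F. Gleich, Low rank spectral network alignment, in: *Proc. 2018 World Wide Web Conf.* (2018).

[12] K. Nguyen, Optimal sliced Wasserstein via slicing measures, arXiv:2612.38371 (2026).

[13] J. Niles-Weed and J. Shkrob, Nearly sharp comparison results for sliced and max-sliced Wasserstein distances, arXiv:2608.13374 (2026).

[14] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry* (Cambridge University Press, 1989).

[15] G. Pisier and D. Shlyakhtenko, Grothendieck's theorem for operator spaces, Invent. Math. 150(2002)185–217.

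[16] J.D. Vaaler, A geometric inequality with applications to linear forms, Pacific J. Math. 83(1979)543–553.

[17] A. Zighem, Sharp comparisons of Wasserstein distances with their sliced variants, arXiv:2612.02888 (2026).
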